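\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\opt}{^{\star}}

\title{Policy Mirror Descent for Robust Markov Decision Processes:\\ A Counterexample and Short Proofs of Corrected Guarantees}
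\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{wang2024} states that Double-Loop Robust Policy Mirror Descent (DRPMD) solves every robust Markov decision process with a compact ambiguity set at rate $\mathcal{O}(1/T)$. We show that the theorem is false, so it has no proof at full strength. It fails on a two-state problem with a convex $s$-rectangular ambiguity set, for all step sizes that it allows. We then give short, self-contained proofs of two corrected statements. The first recovers the stated inequality with its original constants, under a stronger inner stopping test and a corrected output rule. This test can always be met for $(s,a)$-rectangular sets. The second gives $\mathcal{O}(1/T)$ and linear rates for every $s$-rectangular set under a modified policy step. Its proof adds two inequalities to show that the method is dominated by damped value iteration. It uses no occupancy measure, performance difference lemma, or distribution mismatch coefficient.
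\end{abstract}

\section{Introduction}\label{sec:intro}

Markov decision processes (MDPs) describe sequential decisions under known transition probabilities \citep{puterman2014}. When these probabilities are only known to lie in an \emph{ambiguity set}, a robust MDP (RMDP) asks for the policy with the smallest worst-case cost. Dynamic programming solves this problem for $(s,a)$-rectangular sets \citep{iyengar2005,nilim2005} and for the larger class of $s$-rectangular sets \citep{wiesemann2013}.

Policy gradient methods can be run without any such structure. The DRPMD method of \citet{wang2024} alternates between finding a nearly worst-case transition kernel and taking a mirror descent step against it. Their main theorem, restated below as Claim~\ref{claim}, asserts an $\mathcal{O}(1/T)$ optimality gap for every compact ambiguity set. Our aim was a simpler proof of that theorem. Since it turns out to be false, we prove corrected versions instead. There are three contributions.

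The first is a counterexample (Theorem~\ref{thm:counter}). It has two states, three actions, a convex $s$-rectangular ambiguity set, and an exact inner loop. Two small variations show that the inner stopping test and the output rule each cause failure even for $(s,a)$-rectangular sets.

The second is a corrected bound for all compact ambiguity sets (Theorem~\ref{thm:general}). Once the output rule is repaired, the stated inequality holds with its constant $2$ replaced by $1+\sum_t\delta_t$, where $\delta_t$ is the Bellman residual left by the inner loop. Stopping the inner loop on this residual gives the original inequality exactly (Corollary~\ref{cor:original}).

The third, which contains the main simplification, is an analysis for rectangular sets (Theorem~\ref{thm:rect}). We add a multiple of the Bregman divergence to the robust value function and observe that the sum decreases at least as fast as under damped value iteration. Sublinear and linear rates then follow from one scalar recursion. We consider only the direct parameterization, which is the setting of the main theorem.

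Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} collects the facts about MDPs that we need. Section~\ref{sec:outer} contains the counterexample and both convergence proofs. Section~\ref{sec:inner} shows how to meet the stronger stopping test.

Vectors are set in bold, and inequalities between them hold in each component. We write $\be$ for the all-ones vector, $\Delta^n$ for the probability simplex in $\mathbb{R}^n$, and $[x]_+$ for $\max\{x,0\}$.

\section{Related Work}\label{sec:related}

For ordinary MDPs, \citet{lan2023} and \citet{xiao2022} analyze policy mirror descent by combining the three-point inequality of \citet{chen1993} with the performance difference lemma of \citet{kakade2002}. \citet{ju2024} obtain distribution-free linear rates with step sizes that grow at fixed intervals. \citet{johnson2023} avoid the performance difference lemma by comparing the method with policy iteration in the maximum norm. Theirs is the simplest earlier linear-rate argument that we know, and we borrow its use of Bellman operators. It needs step sizes that adapt to the current divergence, so it does not cover the prescribed step sizes of Claim~\ref{claim} in general. We avoid this by keeping the divergence inside the quantity that contracts. The view of mirror descent as averaging past Bellman updates appears, for the Kullback--Leibler divergence, in \citet{vieillard2020}.

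The closest positive result for RMDPs is due to \citet{li2022}. They prove linear convergence for $(s,a)$-rectangular sets, given the robust action value function. Their proof uses a robust performance difference lemma and a variational inequality, and it changes occupancy measure at every iteration. Our Theorem~\ref{thm:general} is a condensed form of this telescoping argument, which \citet{wang2024} also follow, with the missing error term supplied. Theorem~\ref{thm:rect} needs none of these three ingredients and extends to $s$-rectangular sets. For convex $s$-rectangular sets, \citet{chen2024} give an entropy-regularized gradient method with a polynomial rate. Our modified policy step is instead a proximal form of the improvement step in partial policy iteration \citep{ho2021}, from which we also take the idea of stopping on a Bellman residual.

On the negative side, \citet{li2025} and \citet{kitamura2026} show that non-rectangular RMDPs can have suboptimal strict local minima and are NP-hard even when the inner problem is easy. \citet{kitamura2026} thereby refute the general guarantee of \citet{wang2023}, the conference predecessor of DRPMD. They restore a guarantee when, for instance, a robust action value function exists, a condition similar in spirit to our stopping test. These results already cast doubt on Claim~\ref{claim} for non-rectangular sets. Our counterexample is rectangular and has a different cause: large steps make DRPMD alternate between best responses. Such cycling is familiar from stochastic games \citep{condon1993}.

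\section{The Model}\label{sec:model}

This section fixes notation and derives the elementary facts on which the proofs rest.

\subsection{Markov Decision Processes}

There are $S$ states and $A$ actions, costs $c_{sas'}\in[0,1]$, an initial distribution $\brho\in\Delta^S$ with $\rho_{\min}:=\min_s\rho_s>0$, and a discount factor $\gamma\in(0,1)$. We write
\[
H:=\frac{1}{1-\gamma},\qquad\text{so that}\qquad 1+\gamma H=H .
\]
A policy $\bpi\in\Pi:=(\Delta^A)^S$ and a kernel $\bp\in(\Delta^S)^{S\times A}$ define the Bellman operator
\[
(\cT_{\bpi,\bp}\bv)_s:=\sum_a\pi_{sa}\,\bp_{sa}^\top(\bc_{sa}+\gamma\bv).
\]
Its fixed point is the value function $\bv^{\bpi,\bp}\in[0,H]^S$. The action values are $q^{\bpi,\bp}_{sa}:=\bp_{sa}^\top(\bc_{sa}+\gamma\bv^{\bpi,\bp})$, and the total cost is $J_{\brho}(\bpi,\bp):=\brho^\top\bv^{\bpi,\bp}$.

The operator $\cT=\cT_{\bpi,\bp}$ is monotone and satisfies $\cT(\bv+\kappa\be)=\cT\bv+\gamma\kappa\be$ for all $\kappa\in\mathbb{R}$. Any operator with these two properties is a contraction in the maximum norm, and its fixed point $\bv^\circ$ obeys
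\begin{equation}\label{eq:compare}
\cT\bu\le\bu+\delta\be\quad\Longrightarrow\quad\bv^\circ\le\bu+H\delta\be .
\end{equation}
Indeed, $\cT(\bu+H\delta\be)\le\bu+H\delta\be$, so the iterates of $\cT$ from this vector decrease to $\bv^\circ$.

Let $\bm{P}$ be the state transition matrix of $(\bpi,\bp)$. The occupancy measure $\bd^{\bpi,\bp}_{\brho}\in\Delta^S$ is defined by $(\bd^{\bpi,\bp}_{\brho})^\top:=(1-\gamma)\brho^\top\sum_{k\ge0}\gamma^k\bm{P}^k$. In particular, $\brho\le H\bd^{\bpi,\bp}_{\brho}$. Since $\bv-\cT_{\bpi,\bp}\bv=(\bm{I}-\gamma\bm{P})(\bv-\bv^{\bpi,\bp})$, every $\bv\in\mathbb{R}^S$ satisfies the performance difference identity
\begin{equation}\label{eq:identity}
\brho^\top\bv-J_{\brho}(\bpi,\bp)=H\,(\bd^{\bpi,\bp}_{\brho})^\top(\bv-\cT_{\bpi,\bp}\bv).
\end{equation}

\subsection{Robust Markov Decision Processes}

Given a nonempty compact set $\cP$ of kernels, the goal is to minimize $\Phi(\bpi):=\max_{\bp\in\cP}J_{\brho}(\bpi,\bp)$ over $\Pi$. We fix a minimizer $\bpi\opt$ and put $\Phi\opt:=\Phi(\bpi\opt)$. The set $\cP$ is \emph{$s$-rectangular} if it is a product of sets $\cP_s\subseteq(\Delta^S)^A$, and \emph{$(s,a)$-rectangular} if it is a product of sets $\cP_{sa}\subseteq\Delta^S$.

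For an $s$-rectangular set, define the robust Bellman operator by
\[
(\cT_{\bpi}\bv)_s:=\max_{\bp\in\cP}\,(\cT_{\bpi,\bp}\bv)_s .
\]
It has the two properties above, so it has a fixed point $\bv^{\bpi}$ and obeys \eqref{eq:compare}. For each $\bp\in\cP$ we have $\cT_{\bpi,\bp}\bv^{\bpi}\le\bv^{\bpi}$, and by rectangularity some kernel gives equality in all states at once. Hence
\begin{equation}\label{eq:robust}
\bv^{\bpi,\bp}\le\bv^{\bpi}\ \text{ for all }\bp\in\cP,\qquad \bv^{\bpi}\in[0,H]^S,\qquad\Phi(\bpi)=\brho^\top\bv^{\bpi}.
\end{equation}

\section{Double-Loop Robust Policy Mirror Descent}\label{sec:outer}

Let $B(\bx,\by):=h(\bx)-h(\by)-\langle\nabla h(\by),\bx-\by\rangle$ be the Bregman divergence of a strictly convex, continuously differentiable function $h$ on $\Delta^A$. The choice $h=\frac12\|\cdot\|_2^2$ gives the squared Euclidean (SE) distance. We also allow the Kullback--Leibler (KL) divergence with a strictly positive initial policy. All iterates then stay strictly positive, because $x\log x$ has slope $-\infty$ at zero.

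DRPMD takes a policy $\bpi_0$, step sizes $\alpha_t>0$, and tolerances $\epsilon_t\ge0$ with $\epsilon_{t+1}\le\gamma\epsilon_t$. At iteration $t$, the inner loop returns any $\bp_t\in\cP$ that passes the test
\begin{equation}\label{eq:test}
J_{\brho}(\bpi_t,\bp_t)\ge\Phi(\bpi_t)-\epsilon_t .
\end{equation}
The outer loop then updates each state by
\begin{equation}\label{eq:step}
\bpi_{t+1,s}=\argmin_{\bx\in\Delta^A}\big\{\alpha_tf_{t,s}(\bx)+B(\bx,\bpi_{t,s})\big\},
\end{equation}
where, with $\bv_t:=\bv^{\bpi_t,\bp_t}$,
\begin{equation}\label{eq:linear}
f_{t,s}(\bpi_s):=\langle\bq^{\bpi_t,\bp_t}_s,\bpi_s\rangle=(\cT_{\bpi,\bp_t}\bv_t)_s .
\end{equation}
After $T$ iterations, the output is $\bpi_{t\opt}$, where $t\opt$ minimizes $J_{\brho}(\bpi_t,\bp_t)$ over $0\le t<T$. We abbreviate
\[
\bb_t:=\big(B(\bpi\opt_s,\bpi_{t,s})\big)_s,\qquad
\bd_t:=\bd^{\bpi\opt,\bp_t}_{\brho},\qquad
M:=\sup_{\bpi\in\Pi,\,\bp\in\cP}\max_s\frac{d^{\bpi,\bp}_{\brho}(s)}{\rho_s}.
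\]
In this notation, the main theorem of \citet{wang2024}, the first theorem of their Section~4.1, reads as follows.

\begin{claim}[False in general]\label{claim}
If $\alpha_t\ge M\alpha_{t-1}/(1-\gamma)$ for all $t\ge1$, then
\begin{equation}\label{eq:claim}
\Phi(\bpi_{t\opt})-\Phi\opt\le\frac1T\left(\frac{2S}{(1-\gamma)^2}+\frac{\bd_0^\top\bb_0}{\alpha_0(1-\gamma)}+\frac{\epsilon_0}{1-\gamma}\right).
\end{equation}
\end{claim}

Our convergence proofs use a single property of \eqref{eq:step}, the three-point inequality of \citet{chen1993}.

\begin{lemma}\label{lem:three}
Let $f$ be convex on $\Delta^A$, let $\alpha>0$, and let $\bx^+$ minimize $\alpha f(\cdot)+B(\cdot,\bx)$ over $\Delta^A$. Then
\[
\alpha f(\bx^+)+B(\by,\bx^+)\le\alpha f(\by)+B(\by,\bx)\qquad\text{for all }\by\in\Delta^A.
\]
In particular, $f(\bx^+)\le f(\bx)$, with strict inequality if $\bx^+\ne\bx$.
\end{lemma}
\begin{proof}
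Compare $\bx^+$ with $\bx^++\tau(\by-\bx^+)$, use the convexity of $f$, divide by $\tau$, and let $\tau\downarrow0$. This gives
\[
\alpha f(\by)-\alpha f(\bx^+)+\langle\nabla h(\bx^+)-\nabla h(\bx),\by-\bx^+\rangle\ge0 .
\]
The inner product equals $B(\by,\bx)-B(\by,\bx^+)-B(\bx^+,\bx)$, and $B(\bx^+,\bx)\ge0$. For the last assertion, take $\by=\bx$.
\end{proof}

\subsection{Failure of the Stated Guarantee}\label{sec:counter}

The original proof of Claim~\ref{claim} bounds $\langle\bq_s^{\bpi_t,\bp_t},\bpi_{t+1,s}-\bpi_{t,s}\rangle$ from below by $H\langle\be,\bpi_{t+1,s}-\bpi_{t,s}\rangle$. The second quantity is zero, whereas by Lemma~\ref{lem:three} the first is negative whenever the policy moves at $s$. We now show that the statement fails along with this step.

All our examples have states $\{0,1\}$, actions $\{1,2,3\}$, $\gamma=\frac12$, $\brho=(\frac12,\frac12)$, and costs $c_{sas'}=s'$. In each state separately, nature picks the vector $(p_{sa1})_a$ from a set $\cZ\subseteq[0,1]^3$. The ambiguity set is therefore $s$-rectangular.

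Suppose that $\bpi$ plays $\bx\in\Delta^3$ in both states. In a state where nature picks $\bz$, the expected cost of one period is $\langle\bx,\bz\rangle$. Hence
\[
\Phi(\bpi)=2\max_{\bz\in\cZ}\langle\bx,\bz\rangle,
\]
and picking the same maximizer in both states is a worst case. Whenever nature picks the same $\bz$ in both states, the value function is constant, so $\bq_s$ is $\bz$ plus a multiple of $\be$. The next policy then plays a common $\bx^+$ in both states, given with a normalizing scalar $\tau$ by
\begin{equation}\label{eq:explicit}
x^+_a=[x_a-\alpha z_a+\tau]_+\quad\text{(SE)},\qquad
\log x^+_a=\log x_a-\alpha z_a+\tau\quad\text{(KL)}.
\end{equation}

\begin{theorem}\label{thm:counter}
Let $\cZ$ be the segment from $(1,0,\frac13)$ to $(0,1,\frac13)$. Run DRPMD from the uniform policy with $\epsilon_0=0$ and either the SE distance or the KL divergence. Let the inner loop return the same maximizing endpoint of $\cZ$ in both states. Then, for all step sizes allowed by Claim~\ref{claim},
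\[
\Phi(\bpi_t)-\Phi\opt\ge\tfrac16\qquad\text{for every }t\ge0 .
\]
\end{theorem}
\begin{proof}
Every occupancy measure has entries at most $(1-\gamma)\frac12+\gamma=\frac34$, and this is attained when the chain always moves to state $1$. Thus $M=\frac32$, and the step size condition is $\alpha_t\ge3\alpha_{t-1}$. It implies $\sum_{k<t}\alpha_k\le\alpha_t/2$.

Let $\bx_t$ and $\bz_t$ be the vectors played at iteration $t$. For $i\in\{1,2\}$, define the lead of action $3$ over action $i$ by $\ell_{t,i}:=[x_{t,3}-x_{t,i}]_+$ for SE and $\ell_{t,i}:=[\log x_{t,3}-\log x_{t,i}]_+$ for KL. From \eqref{eq:explicit} and $[a]_+-[b]_+\le[a-b]_+$, we get in both cases
\[
\ell_{0,i}=0,\qquad\ell_{t+1,i}\le\big[\ell_{t,i}+\alpha_t(z_{t,i}-\tfrac13)\big]_+ .
\]
Hence $\ell_{t,i}\le\frac23\sum_{k<t}\alpha_k\le\alpha_t/3$. One of the two indices has $z_{t,i}=0$, and for that index $\ell_{t+1,i}=0$. So $x_{t,3}\le\frac12$ for all $t$, and
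\[
\Phi(\bpi_t)=2\max\{x_{t,1},x_{t,2}\}+\tfrac23x_{t,3}\ge1-\tfrac13x_{t,3}\ge\tfrac56 .
\]
Always playing action $3$ costs $\frac23$.
\end{proof}

The right-hand side of \eqref{eq:claim} tends to zero, so Claim~\ref{claim} is false. The linear rate that \citet{wang2024} state for $s$-rectangular sets is false as well, since its step sizes are among those covered here. The next two examples show that assuming $(s,a)$-rectangularity does not by itself save the claim.

\begin{example}[The stopping test]\label{ex:test}
Take the $(s,a)$-rectangular set given by $\cZ=[0,1]^2\times\{\frac13\}$, the SE distance, $\bx_0=(1,0,0)$, and any admissible step sizes with $\alpha_0\ge3$. The vector $\bz_0=(1,0,\frac13)$ is an exact maximizer, and \eqref{eq:explicit} with $\tau=1$ gives $\bx_1=(0,1,0)$. By symmetry, the run can alternate between these two policies forever, with $\Phi(\bpi_t)=2$ and $\Phi\opt=\frac23$. The cause is that \eqref{eq:test} says nothing about actions that are not played.
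\end{example}

\begin{example}[The output rule]\label{ex:output}
Take $\cZ=[0,\frac12]^2\times\{\frac13\}$, the uniform initial policy, $\epsilon_0=1$, and $\epsilon_t=0$ for $t\ge1$. Here $\Phi(\bpi_0)=\frac89$ and $\Phi\opt=\frac23$. The choice $\bz_0=(0,0,\frac13)$ passes \eqref{eq:test} and reports the cost $\frac29$. Every later iteration reports at least $\Phi\opt$, so the output is $\bpi_0$ for every $T$.
\end{example}

\subsection{Global Optimality: General Ambiguity Sets}\label{sec:general}

The examples suggest two corrections. First, we select the output by an upper estimate of its cost:
\begin{equation}\label{eq:output}
t\opt\in\argmin_{0\le t<T}\big\{J_{\brho}(\bpi_t,\bp_t)+\epsilon_t\big\}.
\end{equation}
This is the original rule when $\epsilon_0=0$. Second, we measure the inner error at all actions, played or not, by the \emph{residual}
\[
\delta(\bpi,\bp):=\max_{\bp'\in\cP}\max_{s,a}\,(\bp'_{sa}-\bp_{sa})^\top(\bc_{sa}+\gamma\bv^{\bpi,\bp}),\qquad\delta_t:=\delta(\bpi_t,\bp_t).
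\]
Averaging over actions gives
\begin{equation}\label{eq:residual}
\cT_{\bpi,\bp}\bv_t\le\cT_{\bpi,\bp_t}\bv_t+\delta_t\be\qquad\text{for all }\bpi\in\Pi,\ \bp\in\cP .
\end{equation}
The following bound holds for the unmodified iterates of DRPMD on any compact ambiguity set.

\begin{theorem}\label{thm:general}
If $\alpha_t\ge M\alpha_{t-1}/(1-\gamma)$ for all $t\ge1$ and $t\opt$ is chosen by \eqref{eq:output}, then
\[
\Phi(\bpi_{t\opt})-\Phi\opt\le\frac1T\left(\frac{\big(1+\sum_{t<T}\delta_t\big)S}{(1-\gamma)^2}+\frac{\bd_0^\top\bb_0}{\alpha_0(1-\gamma)}+\frac{\epsilon_0}{1-\gamma}\right).
\]
\end{theorem}
\begin{proof}
Put $\bu_t:=\cT_{\bpi_{t+1},\bp_t}\bv_t$, and let $\bp_T\in\cP$ be arbitrary. Lemma~\ref{lem:three}, applied in each state, gives
\[
\bu_t\le\bv_t,\qquad\bu_t\le\cT_{\bpi\opt,\bp_t}\bv_t+(\bb_t-\bb_{t+1})/\alpha_t .
\]
By monotonicity and \eqref{eq:residual}, $\cT_{\bpi_{t+1},\bp_{t+1}}\bu_t\le\cT_{\bpi_{t+1},\bp_{t+1}}\bv_t\le\bu_t+\delta_t\be$. So $\bv_{t+1}\le\bu_t+H\delta_t\be$ by \eqref{eq:compare}. Also $\bd_{t+1}\le M\brho\le MH\bd_t$, so $\bd_{t+1}/\alpha_{t+1}\le\bd_t/\alpha_t$. Define $\Psi_t:=\be^\top\bv_t+\bd_t^\top\bb_t/\alpha_t\ge0$. Then $\Phi\opt\ge J_{\brho}(\bpi\opt,\bp_t)$ and \eqref{eq:identity} yield
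\begin{align*}
\frac{J_{\brho}(\bpi_t,\bp_t)-\Phi\opt}{H}
&\le\bd_t^\top(\bv_t-\cT_{\bpi\opt,\bp_t}\bv_t)\\
&\le\be^\top(\bv_t-\bu_t)+\frac{\bd_t^\top(\bb_t-\bb_{t+1})}{\alpha_t}
\;\le\;\Psi_t-\Psi_{t+1}+SH\delta_t ,
\end{align*}
where the second step uses $\bd_t\le\be$ and $\bu_t\le\bv_t$. Sum over $t<T$, using $\Psi_0\le SH+\bd_0^\top\bb_0/\alpha_0$ and $\sum_t\epsilon_t\le H\epsilon_0$. The result follows because \eqref{eq:test} and \eqref{eq:output} give $\Phi(\bpi_{t\opt})\le\frac1T\sum_{t<T}\big(J_{\brho}(\bpi_t,\bp_t)+\epsilon_t\big)$.
\end{proof}

To make the residuals summable, we stop the inner loop when
\begin{equation}\label{eq:newtest}
\delta_t\le(1-\gamma)\epsilon_t .
\end{equation}
This implies \eqref{eq:test}: by \eqref{eq:residual} with $\bpi=\bpi_t$ and \eqref{eq:compare}, we have $\bv^{\bpi_t,\bp}\le\bv_t+\epsilon_t\be$ for every $\bp\in\cP$. Section~\ref{sec:inner} shows that \eqref{eq:newtest} can always be met for $(s,a)$-rectangular sets. For other sets it is a real restriction, since it may happen that no kernel passes it.

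\begin{corollary}\label{cor:original}
With the step sizes of Claim~\ref{claim}, inequality \eqref{eq:claim} holds in each of the following cases.
\begin{enumerate}
\item[(a)] DRPMD uses the test \eqref{eq:newtest} with $\epsilon_0\le1$, and the output rule \eqref{eq:output}.
\item[(b)] DRPMD is unmodified, $\cP$ is $(s,a)$-rectangular, $B$ is the KL divergence, and $\epsilon_0=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), $\sum_t\delta_t\le\epsilon_0\le1$. In case (b), \eqref{eq:robust} and $\rho_{\min}>0$ force $\bv_t=\bv^{\bpi_t}$, so $\cT_{\bpi_t,\bp_t}\bv_t=\cT_{\bpi_t}\bv_t$. As all $\pi_{t,sa}$ are positive, each $\bp_{t,sa}$ maximizes $\bp_{sa}^\top(\bc_{sa}+\gamma\bv_t)$ over $\cP_{sa}$. Thus $\delta_t=0$, and case (a) applies.
\end{proof}

\subsection{Global Optimality: Rectangular Ambiguity Sets}\label{sec:rect}

Now let $\cP$ be $s$-rectangular, and not necessarily convex. One argument covers two ways of repairing DRPMD.
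\begin{itemize}
\item \emph{Variant A} keeps the policy step and replaces the test \eqref{eq:test} by \eqref{eq:newtest}. For this variant, put $\eta:=\epsilon_0$.
\item \emph{Variant B} keeps the test \eqref{eq:test} and replaces \eqref{eq:linear} by $f_{t,s}(\bpi_s):=(\cT_{\bpi}\bv_t)_s$. For this variant, put $\eta:=\epsilon_0/\rho_{\min}$.
\end{itemize}
Variant B can be run for every $s$-rectangular set. Its $f_{t,s}$ is a maximum of linear functions, so \eqref{eq:step} is a convex program, namely a regularized robust Bellman update. In general this costs more than a gradient step. For $(s,a)$-rectangular sets, $f_{t,s}$ is linear and the update is an ordinary mirror descent step.

In both variants, $f_{t,s}$ is a close lower estimate of the robust Bellman update.

\begin{lemma}\label{lem:model}
In either variant, $0\le(\cT_{\bpi}\bv^{\bpi_t})_s-f_{t,s}(\bpi_s)\le\eta\gamma^t$ for all $\bpi$, $s$, and $t$.
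\end{lemma}
\begin{proof}
The lower bound follows from $\bv_t\le\bv^{\bpi_t}$. In Variant A, \eqref{eq:residual} and \eqref{eq:compare} give $\bv^{\bpi_t}\le\bv_t+H\delta_t\be$. By \eqref{eq:residual} again, the difference is at most $\gamma H\delta_t+\delta_t=H\delta_t\le\epsilon_t$. In Variant B, $\brho^\top(\bv^{\bpi_t}-\bv_t)\le\epsilon_t$ gives $\bv^{\bpi_t}\le\bv_t+(\epsilon_t/\rho_{\min})\be$, so the difference is at most $\gamma\epsilon_t/\rho_{\min}$. Finally, $\epsilon_t\le\epsilon_0\gamma^t$.
\end{proof}

\begin{theorem}\label{thm:rect}
Let $\cP$ be $s$-rectangular, run either variant, and let $T\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha_t\ge\alpha_{t-1}/(1-\gamma)$ for all $t\ge1$, then
\[
\Phi(\bpi_T)-\Phi\opt\le\frac1T\left(\frac{1}{(1-\gamma)^2}+\frac{\|\bb_0\|_\infty}{\alpha_0(1-\gamma)}+\frac{2\eta}{(1-\gamma)^3}\right).
\]
\item[(b)] If $\alpha_t\ge\alpha_{t-1}/r$ for all $t\ge1$ and some $r\in(0,1)$, then with $\lambda:=1-(1-\gamma)(1-r)$,
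\[
\Phi(\bpi_T)-\Phi\opt\le\lambda^{T-1}\left(\frac{1+T\eta}{1-\gamma}+\frac{\|\bb_0\|_\infty}{\alpha_0}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\bu_t:=(f_{t,s}(\bpi_{t+1,s}))_s$ and $w_t:=\sum_{k<t}\alpha_k$. Lemmas~\ref{lem:three} and~\ref{lem:model} give
\begin{equation}\label{eq:two}
\bu_t\le\bv^{\bpi_t},\qquad\alpha_t\bu_t+\bb_{t+1}\le\alpha_t\cT_{\bpi\opt}\bv^{\bpi_t}+\bb_t .
\end{equation}
By Lemma~\ref{lem:model}, $\cT_{\bpi_{t+1}}\bu_t\le\cT_{\bpi_{t+1}}\bv^{\bpi_t}\le\bu_t+\eta\gamma^t\be$. So $\bv^{\bpi_{t+1}}\le\bu_t+H\eta\gamma^t\be$ by \eqref{eq:compare}.

Add $w_t$ times the first inequality of \eqref{eq:two} to the second, and divide by $w_{t+1}$. In terms of
\[
\by_t:=\bv^{\bpi_t}+\bb_t/w_t\ \ge\ \bv^{\bpi_t},\qquad\theta_t:=\alpha_t/w_{t+1},
\]
we obtain, for $t\ge1$,
\begin{equation}\label{eq:damped}
\by_{t+1}\le(1-\theta_t)\by_t+\theta_t\cT_{\bpi\opt}\by_t+H\eta\gamma^t\be .
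\end{equation}
Up to the last term, the right-hand side is one step of damped value iteration for $\bpi\opt$. For $t=0$, the same computation gives $\by_1\le\cT_{\bpi\opt}\bv^{\bpi_0}+\bb_0/\alpha_0+H\eta\be$, where $\cT_{\bpi\opt}\bv^{\bpi_0}\le H\be$.

Let $G_t$ be the largest entry of $\by_t-\bv^{\bpi\opt}$. Then $0\le\Phi(\bpi_t)-\Phi\opt\le G_t$ by \eqref{eq:robust}, and $\cT_{\bpi\opt}\by_t\le\bv^{\bpi\opt}+\gamma G_t\be$. Therefore
\begin{equation}\label{eq:scalar}
G_1\le H+\frac{\|\bb_0\|_\infty}{\alpha_0}+H\eta,\qquad
G_{t+1}\le\Big(1-\frac{\theta_t}{H}\Big)G_t+H\eta\gamma^t\quad(t\ge1).
\end{equation}

In case (a), $w_{t+1}\le\alpha_t(1+t/H)$, so $\theta_t\ge H/(H+t)$ and
\[
(H+t)G_{t+1}\le(H+t-1)G_t+H\eta(H+t)\gamma^t .
\]
Summing over $1\le t<T$ gives $TG_T\le H^2+H\|\bb_0\|_\infty/\alpha_0+H\eta\sum_{t\ge0}(H+t)\gamma^t$. The series equals $(1+\gamma)H^2\le2H^2$.

In case (b), $w_{t+1}\le\alpha_t/(1-r)$, so $1-\theta_t/H\le\lambda$. Since also $\gamma\le\lambda$, induction on \eqref{eq:scalar} gives $G_T\le\lambda^{T-1}\big(G_1+(T-1)H\eta\big)$.
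\end{proof}

Because $M\ge1$, both parts apply to the step sizes of Claim~\ref{claim}, and neither requires knowing $M$. Compared with \eqref{eq:claim}, part (a) bounds the last iterate and replaces $2S$ by $1$. In exchange, it uses the largest initial divergence in place of an average, and its tolerance term is larger. With an exact inner loop, the KL divergence, a uniform $\bpi_0$, and $\alpha_0\ge(1-\gamma)\log A$, it gives the bound $2H^2/T$, where \citet{wang2024} state $(2S+1)H^2/T$. Weights of the form $H/(H+t)$ are familiar from the Q-learning analysis of \citet{jin2018}.

\section{Solving the Inner Loop}\label{sec:inner}

It remains to show that the test \eqref{eq:newtest} can be met when $\cP$ is $(s,a)$-rectangular. Call $\bp$ \emph{greedy} for $\bv$ if
\[
\bp_{sa}\in\argmax_{\bp'_{sa}\in\cP_{sa}}\ (\bp'_{sa})^\top(\bc_{sa}+\gamma\bv)
\]
for every pair $(s,a)$, including the pairs that the policy never uses. Standard policy iteration for nature then suffices.

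\begin{lemma}\label{lem:inner}
Let $\cP$ be $(s,a)$-rectangular and $\bpi\in\Pi$. A kernel that is greedy for $\bv^{\bpi}$ has residual zero. If $\bp^0\in\cP$ and each $\bp^{k+1}$ is greedy for $\bv^k:=\bv^{\bpi,\bp^k}$, then $\delta(\bpi,\bp^{k})\le H\gamma^{k}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
If $\bp$ is greedy for $\bv^{\bpi}$, then $\cT_{\bpi,\bp}\bv^{\bpi}=\bv^{\bpi}$. So $\bv^{\bpi,\bp}=\bv^{\bpi}$, and the residual vanishes.

Next, $\cT_{\bpi,\bp^{k+1}}\bv^k=\cT_{\bpi}\bv^k\ge\bv^k$. Iterating $\cT_{\bpi,\bp^{k+1}}$ gives $\bv^k\le\cT_{\bpi}\bv^k\le\bv^{k+1}\le\bv^{\bpi}$. Since $\cT_{\bpi}$ is a $\gamma$-contraction, induction gives $\bm{0}\le\bv^{k+1}-\bv^k\le\bv^{\bpi}-\bv^k\le H\gamma^k\be$. As $\bp^{k+1}$ is greedy for $\bv^k$, every $\bp\in\cP$ satisfies
\[
(\bp_{sa}-\bp^{k+1}_{sa})^\top(\bc_{sa}+\gamma\bv^{k+1})\le\gamma(\bp_{sa}-\bp^{k+1}_{sa})^\top(\bv^{k+1}-\bv^k)\le H\gamma^{k+1}.\qedhere
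\]
\end{proof}

For $0<\epsilon_t\le1$, the test \eqref{eq:newtest} is thus passed within $\lceil H\log(H^2/\epsilon_t)\rceil$ inner iterations.

\section{Conclusion}

The guarantee stated for DRPMD fails even on two-state rectangular problems. For $(s,a)$-rectangular sets, a residual stopping test and a corrected output rule restore it with its original constants. For $s$-rectangular sets, a proximal step on the robust Bellman operator gives both sublinear and linear rates through the single inequality \eqref{eq:damped}. For general compact sets we obtain only a bound in terms of the residuals. The known hardness results rule out an unconditional polynomial-time repair in that setting unless $\mathrm{P}=\mathrm{NP}$.

\end{document}
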